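\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Dd}{\mathcal D}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Eopt}{\mathcal E_{\mathrm{opt}}}
\newcommand{\Df}{D_{\mathrm{FFN}}}
\newcommand{\Wf}{W_{\mathrm{FFN}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Risk Bound for\\ Weighted In-Context Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

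\begin{abstract}
Weighted regression corrects for differences between a sample and the population of interest. Xia, He, Kong, and Lin (2026) proved an excess risk bound under which a pretrained Transformer with weighted softmax attention solves such problems in context at the minimax rate. In their account, as in the closest unweighted analysis, the network emulates an iterative fitting algorithm. We give a short proof of their bound that uses no iteration. One attention layer collects local moments, Cramer's rule reduces the local polynomial fit to a single division, and a second attention layer performs this division by using the context as a lookup table. No approximation error has to be tracked through the layers, and the analysis within a task needs only second moments. The proof also shows that the exponential depth term of the bound can be deleted once the depth exceeds a constant, so an architecture of fixed size attains the minimax rate.
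\end{abstract}

\section{Introduction}
\label{sec:intro}

Sample weights appear in survey analysis, in prediction under distribution shift, and in causal inference. They determine which regression function is being estimated, as the following standard example shows.

\begin{example}[Incomplete records]
Suppose that the chance of a record being complete depends on its response. Least squares on the complete records then targets the wrong conditional mean. Giving each complete record a weight inversely proportional to this chance restores the conditional mean of the full population.
\end{example}

Formally, the goal is to estimate the minimizer of $\E[W\{f(X)-Y\}^2]$ from $n$ copies of $(X,Y,W)$. An in-context learner receives these observations as input and returns a prediction in one forward pass, with parameters fixed by pretraining on other tasks. \citet{xia2026} introduced such a learner by placing the weights inside softmax attention. Their Theorem~3.1 bounds its excess risk and yields the rate $n^{-2s/(2s+d)}$ of \citet{stone1982} for smoothness $s$ in dimension $d$.

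The main step toward a bound of this kind is to exhibit one good Transformer. The established method is to simulate an iterative solver, with each block improving the fit. One must then prove that the solver converges, simulate its steps with quantified accuracy, and control the accumulation of errors over a number of blocks that grows with $n$.

We prove the theorem of \citet{xia2026} without any of these steps. The argument rests on three simplifications.

First, we replace the solver by a lookup. The local polynomial estimate is a ratio $\Delta_0/\Delta$ of two determinants, both polynomial in the query and the output of one attention layer. The rescaled first covariates of the context provide $n$ candidate values $\xi_i$, spaced about $1/n$ apart. A second attention layer selects the candidate that minimizes $(\Delta\xi_i-\Delta_0)^2$. Rounding to this random grid adds only $O(n^{-2})$ to the risk bound.

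Second, we replace layerwise error estimates by dominated convergence. Only the infimum of the risk over the Transformer class enters the proof, so any pointwise limit of layers may be used as a layer. Multiplication and hard attention then become exact operations. The resulting predictor is analyzed through one pointwise inequality and three second moments, with no exponential concentration bound for the Gram matrix.

Third, we handle the normalized training loss by two applications of Jensen's inequality. One reduces many queries to a single query, and the other bounds the bias caused by the random denominator.

The proof also gives a stronger conclusion: the minimax rate is attained with depth, width, and token dimension all independent of $n$.

\subsection{Related work}
\label{sec:related}

The theorem, the model, and the division of the error into within-task, pretraining, normalization, and optimization terms are due to \citet{xia2026}. Their proof and the exact formulas for their network are in a supplement that was not available to us. We therefore rely on their main text, which describes each block as one step of an iterative fit and uses depth of order $\log n$. Section~\ref{sec:architecture} states how we read their architecture.

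The closest other work is \citet{ching2026}, from which we take local polynomial regression as the estimator to imitate. A comment in the arXiv source of \citet{xia2026} indicates that they use it too. In the unweighted setting, \citet{ching2026} approximate the monomial basis by ReLU networks, bound the Gram spectrum with exponentially high probability, and run $\Theta(\log n)$ steps of gradient descent in linear attention while tracking the errors. Earlier rates were obtained through basis expansions \citep{kim2024} and by reading softmax attention as a Gaussian kernel smoother \citep{shen2025}, a reading we also use. \citet{seo2026} aggregate local moments by attention, as we do, and then solve the normal equations with logarithmic depth and polynomial width. \citet{hsu2026} build polynomial features by attention at a depth independent of the accuracy. \citet{anato2026} treat univariate Besov classes with ten blocks whose width grows polynomially in $n$.

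Several of our tools are known. Multiplication by four smooth neurons appears in \citet{lin2017}, multiplication by GELU in \citet{akyurek2023}, and the use of coordinates as registers in \citet{kidger2020}. Lookup by maximizing a quadratic attention score is due to \citet{barcelo2024}, and \citet{merrill2025} perform integer division by attending over positions. We have not seen a random design used as the lookup table for a Cramer ratio. Our capacity estimate is a routine application of \citet{karpinski1997}, whose method was applied to softmax Transformers by \citet{dooley2026}. We claim no novelty for that step.

\subsection{Outline}

Section~\ref{sec:method} sets out the model and the predictor on which the proof is built. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limitations. Complete proofs follow in the appended Sections~\ref{s:within}--\ref{s:main}.

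\section{Methodology}
\label{sec:method}

A task is a law $P$ of $(X,Y,W)$ on $[0,1]^d\times[-B_Y,B_Y]\times(0,B_W]$, with $B_Y,B_W\ge1$ fixed. Its target is
\[
 m_P(x)=\frac{\E_P(WY\mid X=x)}{\E_P(W\mid X=x)}\in[-B_Y,B_Y].
\]
A predictor maps a context $\Dd_n=(X_i,Y_i,W_i)_{i=1}^n$ and a query point $x$ to a real number.

\subsection{Model architecture}
\label{sec:architecture}

Tokens $z_1,\ldots,z_n\in\R^{d_k}$ are initialized by an affine function of $(X_i,Y_i)$, and $z_{n+1}$ by an affine function of $x$. Each of $L$ blocks updates all tokens, first by weighted attention,
\begin{equation}\label{eq:attention}
 z_j\leftarrow z_j+\sum_{i=1}^n\alpha_{ij}B_Vz_i,\qquad
 \alpha_{ij}=\frac{W_i\exp\{(B_Kz_i)^\top B_Qz_j/\sqrt{d_k}\}}
 {\sum_{l=1}^nW_l\exp\{(B_Kz_l)^\top B_Qz_j/\sqrt{d_k}\}},
\end{equation}
and then by $z_j\leftarrow z_j+\mathrm{FFN}(z_j)$. The matrices $B_Q,B_K,B_V$ are $d_k\times d_k$, so the score inside the exponential can be any bilinear form in $(z_i,z_j)$. The feed-forward network (FFN) has $\Df\ge1$ hidden layers of width at most $\Wf$. Its activation is the GELU function $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function.

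Let $g_\theta(\Dd_n,x)$ be an affine readout of the final $z_{n+1}$, and let $f_\theta$ be $g_\theta$ clipped to $[-B_Y,B_Y]$. Padding narrow layers with zeros, we write the class as $\Ff=\{f_\theta:\theta\in\R^p\}$.

This is the architecture described in Section~3 of \citet{xia2026}, read with the usual residual connections. The parameters are unrestricted, as their theorem involves no parameter bound. Section~\ref{s:variants} checks that other common conventions do not affect the proof.

\subsection{Training objective}

A pretraining task $T$ consists of a context $\Dd_n$ and $m\ge1$ queries $(X_j^Q,Y_j^Q,W_j^Q)$, all sampled independently from one law $P$. Given $M$ such tasks, put
\[
 \ell_f(T)=\frac{\sum_{j=1}^mW_j^Q\{f(\Dd_n,X_j^Q)-Y_j^Q\}^2}{\sum_{j=1}^mW_j^Q},
 \qquad
 \widehat\Risk(f)=\frac1M\sum_{t=1}^M\ell_f(T_t).
\]
Pretraining returns some $\widehat f_M\in\Ff$, with optimization error $\Eopt=\widehat\Risk(\widehat f_M)-\inf_{f\in\Ff}\widehat\Risk(f)$.

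\subsection{Comparison predictor}
\label{sec:predictor}

Given a smoothness $s>0$, set
\[
 k=\lceil s\rceil-1,\qquad h=n^{-1/(2s+d)},\qquad K(u)=e^{-\norm{u}^2},\qquad u_i=(X_i-x)/h .
\]
Let $\psi(u)=(u^\nu)_{|\nu|\le k}$ list the monomials of degree at most $k$, with the constant first. Weighted local polynomial regression solves the linear system with matrix and right-hand side
\begin{equation}\label{eq:Gb}
 G=\frac1{nh^d}\sum_{i=1}^nW_iK(u_i)\psi(u_i)\psi(u_i)^\top,\qquad
 b=\frac1{nh^d}\sum_{i=1}^nW_iK(u_i)\psi(u_i)Y_i .
\end{equation}
Let $\Delta=\det G$, and let $\Delta_0$ be the determinant obtained after replacing the first column of $G$ by $b$. When $\Delta\ne0$, the fitted intercept is $\Delta_0/\Delta$. With $X_{i1}$ denoting the first coordinate of $X_i$, define
\begin{equation}\label{eq:predictor}
 \xi_i=B_Y(2X_{i1}-1),\qquad
 I=\operatorname*{arg\,min}_{1\le i\le n}|\Delta\xi_i-\Delta_0|,\qquad
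 f^\circ(\Dd_n,x)=\frac{\sum_{i\in I}W_i\xi_i}{\sum_{i\in I}W_i}.
\end{equation}
Thus $f^\circ$ rounds the intercept to the nearest $\xi_i$ and averages over ties. It is defined even when $G$ is singular, and it lies in $[-B_Y,B_Y]$. It does not change when $G$ and $b$ are multiplied by a common positive number, so the softmax denominator will cancel.

\section{Theoretical properties}
\label{sec:theory}

Let $\Pi^{\mathrm{train}}$ and $\Pi^{\mathrm{eval}}$ be distributions on a family of task laws. We work under the five assumptions of \citet{xia2026}, in which $B_p,B_a,B_m,\kappa\ge1$ and $s>0$ are fixed.

\medskip
\textbf{Assumption 1:} The tasks $T_1,\ldots,T_M$ are independent, and their laws are drawn from $\Pi^{\mathrm{train}}$. The evaluation task is independent of them, and its law is drawn from $\Pi^{\mathrm{eval}}$.

\textbf{Assumption 2:} Under each $P$, the density $p_P$ of $X$ takes values in $[B_p^{-1},B_p]$ on $[0,1]^d$.

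\textbf{Assumption 3:} Under each $P$, we have $\E_P(W\mid X=x)\ge B_a^{-1}$ on $[0,1]^d$.

\textbf{Assumption 4:} The partial derivatives of each $m_P$ of order at most $k=\lceil s\rceil-1$ are continuous on $[0,1]^d$ and bounded by $B_m$. Those of order $k$ satisfy $|\partial^\nu m_P(x)-\partial^\nu m_P(z)|\le B_m\norm{x-z}^{s-k}$.

\textbf{Assumption 5:} The density $d\Pi^{\mathrm{eval}}/d\Pi^{\mathrm{train}}$ exists and is at most $\kappa$.
\medskip

Averaging over $P\sim\Pi^{\mathrm{eval}}$, a context, and an independent query $(X,Y,W)$, define
\[
 \Risk_n^{\mathrm{eval}}(f)=\E_{\mathrm{eval}}\frac{W\{f(\Dd_n,X)-Y\}^2}{\E_PW},\qquad
 \Risk_*^{\mathrm{eval}}=\E_{\mathrm{eval}}\frac{W\{m_P(X)-Y\}^2}{\E_PW}.
\]
Define $\Risk_n^{\mathrm{train}}$ and $\Risk_*^{\mathrm{train}}$ in the same way. Since $\E_P[W\{Y-m_P(X)\}\mid X]=0$,
\begin{equation}\label{eq:excess}
 \Ex(f):=\Risk_n^{\mathrm{train}}(f)-\Risk_*^{\mathrm{train}}
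 =\E_{\mathrm{train}}\frac{W\{f(\Dd_n,X)-m_P(X)\}^2}{\E_PW},
\end{equation}
and the same identity holds for evaluation.

Part (a) below is Theorem~3.1 of \citet{xia2026}, with explicit values of $C_1,C_2,C_3$. Part (b) is the stronger conclusion given by our proof.

\begin{theorem}\label{thm:main}
Put $r_s=\max\{1,\lceil s\rceil-1\}$, $C_1=d+9+4\cdot3^d$, $C_2=1$, and $C_3=4$. Under Assumptions 1--5, one can choose $C_s,C_4,C_5\ge1$ as functions of $d,s,B_Y,B_W,B_p,B_a,B_m$, and an integer $L_0$ as a function of $d,s$, with the following properties.

\textup{(a)} Let $d_k\ge\lceil C_1r_s^d\rceil$, $L\ge C_2\{1+\log(r_s+1)\}$, $\Wf\ge C_3r_s^{2d}$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over pretraining,
\begin{equation}\label{eq:main}
\begin{split}
 &\Risk_n^{\mathrm{eval}}(\widehat f_M)-\Risk_*^{\mathrm{eval}}
 \le\kappa C_sn^{-2s/(2s+d)}+\kappa C_se^{-L/C_s}\\
 &\qquad+2\kappa C_4\left\{L^2\Df^2(n+1)^2(\Wf+d_k)^4\sqrt{\frac{\log(2M)}M}
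 +\sqrt{\frac{\log(2/\delta)}M}\right\}\\
 &\qquad+\frac{2\kappa C_5}m+\kappa\Eopt .
\end{split}
\end{equation}

\textup{(b)} If $d_k\ge\lceil C_1r_s^d\rceil$, $L\ge L_0$, and $\Wf\ge4$, the same conclusion holds without the term $\kappa C_se^{-L/C_s}$.
\end{theorem}

In our proof, the first term is the risk of $f^\circ$. The second serves only to cover the finitely many depths below $L_0$. The third comes from a uniform law of large numbers over $\Ff$, and the fourth from the random denominator of $\ell_f$.

Substituting into part (b) gives the minimax rate for a network of fixed size.

\begin{corollary}[Minimax rate at fixed size]\label{cor:minimax}
Under Assumptions 1--5, fix $\Df=1$, $\Wf=4$, $d_k=\lceil C_1r_s^d\rceil$, and $L=L_0$. Let $n\to\infty$ with $m\ge n^{2s/(2s+d)}$, $M/\log(2M)\ge(n+1)^{4+4s/(2s+d)}$, and $\Eopt=O_p(n^{-2s/(2s+d)})$. Then
\[
 \Risk_n^{\mathrm{eval}}(\widehat f_M)-\Risk_*^{\mathrm{eval}}=O_p\bigl(n^{-2s/(2s+d)}\bigr).
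\]
\end{corollary}

By comparison, Corollary~3.1 of \citet{xia2026} uses depth of order $\log n$, FFN width of order $r_s^{2d}$, and an additional factor $\log^4(n+1)$ in the condition on $M$.

\section{Discussion}
\label{sec:discussion}

The risk bound for weighted in-context regression does not require the network to run an optimization algorithm. Two active attention layers suffice, one to average and one to divide.

The shorter argument makes no attempt to control two quantities that the theorem leaves unspecified. The depth $L_0$, and hence $C_s$, is large because we expand determinants into monomials. The parameter values of the comparison networks depend on $n$, and we do not bound their magnitude. Our proof therefore does not replace that of \citet{ching2026} for classes with bounded parameters, where far fewer pretraining tasks are needed. Nor does it show that trained networks compute $f^\circ$.

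\bigskip
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\section*{Supplementary material}

Assumptions 1--5 are in force throughout. The letter $C$ denotes constants depending only on $d,s,B_Y,B_W,B_p,B_a,B_m$. Vector norms are Euclidean and matrix norms are Frobenius.

\section{Error within a task}
\label{s:within}

\subsection{Risk of the comparison predictor}

\begin{lemma}\label{lem:risk}
For every task law $P$ and every $x\in[0,1]^d$,
\[
 \E_P\{f^\circ(\Dd_n,x)-m_P(x)\}^2\le Ch^{2s}.
\]
Consequently, $\Ex(f^\circ)\le Cn^{-2s/(2s+d)}$.
\end{lemma}

\begin{proof}
Let $w(z)=p_P(z)\E_P(W\mid X=z)$, which lies between $(B_pB_a)^{-1}$ and $B_pB_W$. Since $h\le1$, the set $\Omega=\{u:x+hu\in[0,1]^d\}$ contains one of the $2^d$ cubes whose sides are $[0,\frac12]$ or $[-\frac12,0]$. The integral of $K\psi\psi^\top$ over each such cube is positive definite, because a nonzero polynomial cannot vanish on a cube. Hence the smallest eigenvalue of
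\[
 \E G=\int_\Omega K(u)\psi(u)\psi(u)^\top w(x+hu)\,du
\]
is at least some $\lambda>0$ depending only on $d,s,B_p,B_a$.

Put $\beta=(h^{|\nu|}\partial^\nu m_P(x)/\nu!)_{|\nu|\le k}$, $\eta=b-G\beta$, and $\rho=\min_i|\xi_i-m_P(x)|$. We claim that, for every context,
\begin{equation}\label{eq:pointwise}
 |f^\circ-m_P(x)|\le\rho+\frac4\lambda\norm{\eta}+\frac{4B_Y}\lambda\norm{G-\E G}.
\end{equation}
If $\norm{G-\E G}>\lambda/2$, the last term exceeds $2B_Y$ and the claim is immediate. Otherwise all eigenvalues of $G$ are at least $\lambda/2$. By Cramer's rule, $\Delta_0/\Delta-m_P(x)$ is the first coordinate of $G^{-1}\eta$, so its absolute value is at most $2\norm{\eta}/\lambda$. For $i\in I$, the candidate $\xi_i$ is nearest to $\Delta_0/\Delta$, and therefore $|\xi_i-m_P(x)|\le\rho+2|\Delta_0/\Delta-m_P(x)|$. Averaging over $I$ proves \eqref{eq:pointwise}.

It remains to bound the second moments of the three terms. Each entry of $G$ and of $\eta$ is an average of $n$ independent copies of a variable bounded in absolute value by $Ch^{-d}K(u_i)(1+\norm{u_i})^{2k}$. Its variance is thus at most
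\[
 \frac{C}{nh^d}\int_{\R^d}K(u)^2(1+\norm{u})^{4k}\,du\le Ch^{2s},
\]
since $nh^d=h^{-2s}$. Taylor's theorem gives $|m_P(x+hu)-\beta^\top\psi(u)|\le Ch^s\norm{u}^s$ on $\Omega$, so
\[
 \norm{\E\eta}=\Bigl\lVert\int_\Omega K(u)\psi(u)\{m_P(x+hu)-\beta^\top\psi(u)\}w(x+hu)\,du\Bigr\rVert\le Ch^s .
\]
Together, these bounds give $\E\norm{\eta}^2+\E\norm{G-\E G}^2\le Ch^{2s}$.

Finally, the $\xi_i$ are independent, with density at least $c=(2B_YB_p)^{-1}$ on $[-B_Y,B_Y]$. For $0\le t\le2B_Y$, the part of this interval within distance $t$ of $m_P(x)$ has length at least $t$. As $\rho\le2B_Y$, it follows that $\Pp(\rho>t)\le e^{-cnt}$ for all $t\ge0$. Hence $\E\rho^2\le2/(cn)^2\le Ch^{2s}$.

The bound on $\Ex(f^\circ)$ follows from \eqref{eq:excess} by conditioning on $P$ and the query.
\end{proof}

\subsection{Realization by a Transformer}

\begin{lemma}\label{lem:network}
There is an integer $L_0=L_0(d,s)$ such that $\inf_{f\in\Ff}\Ex(f)\le\Ex(f^\circ)$ whenever $L\ge L_0$, $d_k\ge C_1r_s^d$, and $\Wf\ge4$.
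\end{lemma}

\begin{proof}
\emph{Limits of layers.} Allow each attention or FFN sublayer to be replaced by a pointwise limit of sublayers of the same type. Every clipped predictor $f$ obtained in this way satisfies $\Ex(f)\ge\inf_\Ff\Ex$. To see this, suppose that only the first $j$ sublayers are replaced, and use induction on $j$, the case $j=0$ being trivial. Substitute for the $j$th sublayer the members of its approximating sequence. The resulting predictors satisfy the inequality by induction. They converge pointwise to $f$, because all later sublayers are continuous. They are bounded by $B_Y$, so dominated convergence gives the inequality for $f$.

It therefore suffices to compute $f^\circ$ exactly with limits of sublayers.

\emph{Polynomials.} Since $\Phi(t)+\Phi(-t)=1$,
\begin{equation}\label{eq:gelu}
 \sigma(t)-\sigma(-t)=t,\qquad
 \lim_{\varepsilon\to0}\frac{\sigma(\varepsilon t)+\sigma(-\varepsilon t)}{\varepsilon^2}=\sqrt{2/\pi}\;t^2 .
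\end{equation}
Let $a$ and $a'$ be affine functions of a token. By the second formula and $4aa'=(a+a')^2-(a-a')^2$, four neurons compute $aa'$ in the limit. By the first formula, two neurons carry a scalar unchanged through each further hidden layer. Taking $B_V=0$ switches attention off. One block can thus add $aa'$ to a chosen coordinate of every token and leave the other coordinates unchanged.

Reserve a scratch coordinate $\omega$. Adding $1-\omega$ to it resets it to one, and adding $\omega(a-1)$ multiplies it by $a$. In this way we can build any monomial in $\omega$ and then add a multiple of it to another coordinate. Hence any polynomial in the stored coordinates can be written into an unused coordinate. The number of blocks is bounded in terms of the degree and the number of variables, whatever the coefficients.

\emph{The computation.} Embed the context as $(1,X_i,Y_i,0,\ldots,0)$ and the query as $(1,x,0,\ldots,0)$. Each of the following steps writes its results into unused coordinates, so earlier results remain available in every token.
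\begin{enumerate}
\item Write the polynomials $\norm{X_i}^2$, $\xi_i$, $\xi_i^2$, and $v_i=(X_i^\nu,\,Y_iX_i^\nu)_{|\nu|\le2k}$ into context token $i$.

\item Apply attention with values $v_i$ and with query scores $(2x^\top X_i-\norm{X_i}^2)/h^2$. The scores are bilinear because each token contains the constant $1$. They differ from $-\norm{u_i}^2$ by a term free of $i$. The query therefore receives $\bar v=\sum_i\alpha_iv_i$, where $\alpha_i\propto W_iK(u_i)$.

\item Rescale $G$ and $b$ by their common positive factor to $\sum_i\alpha_i\psi(u_i)\psi(u_i)^\top$ and $\sum_i\alpha_i\psi(u_i)Y_i$, which does not change $f^\circ$. By the binomial theorem, their entries are polynomials in $(x,\bar v)$ of degree at most $2k+1$. So $\Delta^2$ and $\Delta\Delta_0$ are polynomials in $(x,\bar v)$ whose degrees are bounded in terms of $d$ and $s$. Write them into the query token.

\item Apply attention with values $\xi_i$ and with the bilinear query scores
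\[
 \tau\,(2\xi_i\cdot\Delta\Delta_0-\xi_i^2\cdot\Delta^2)=\tau\Delta_0^2-\tau(\Delta\xi_i-\Delta_0)^2 .
\]
As $\tau\to\infty$, the sublayer converges pointwise: its coefficients concentrate on the indices of maximal score, in proportion to $W_i$. For the query, these indices form the set $I$. The query thus receives $f^\circ$, which we read out and which clipping leaves unchanged.
\end{enumerate}
In Steps 2 and 4 the FFN is set to zero. The sample size affects only coefficients, through $h$, so the number of blocks is at most some $L_0(d,s)$. Any remaining blocks are set to the identity.

We have used $d+2$ input coordinates, one scratch coordinate, six further scalars, and the vectors $v_i$ and $\bar v$. The total is
\[
 d+9+4\binom{2k+d}{d}\le d+9+4(2k+1)^d\le C_1r_s^d . \qedhere
\]
\end{proof}

\section{Error from pretraining}
\label{s:pretrain}

Put $B=4B_Y^2$, which bounds every squared prediction error. Let $T$ denote a generic pretraining task.

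\subsection{Query normalization}

\begin{lemma}\label{lem:query}
Every $f\in\Ff$ satisfies $|\E\ell_f(T)-\Risk_n^{\mathrm{train}}(f)|\le C_5/m$, where $C_5=BB_WB_a$.
\end{lemma}

\begin{proof}
Condition on $P$ and the context. Write $W_j$ and $e_j\in[0,B]$ for the weight and squared error of query $j$, and let $\mu=\E_PW\ge B_a^{-1}$. By symmetry, and by Jensen's inequality applied to $W_2+\cdots+W_m$,
\[
 \E\frac{\sum_jW_je_j}{\sum_jW_j}
 =m\,\E\frac{W_1e_1}{W_1+\cdots+W_m}
 \ge\frac{m\,\E(W_1e_1)}{B_W+(m-1)\mu}
 \ge\Bigl(1-\frac{B_WB_a}m\Bigr)\frac{\E(W_1e_1)}\mu .
\]
Since $\E(W_1e_1)/\mu\le B$, the left side is at least $\E(W_1e_1)/\mu-C_5/m$. Replacing $e_j$ by $B-e_j$ gives the matching upper bound. Now average over $P$ and the context.
\end{proof}

\subsection{Uniform convergence}

We use the following general results.

\begin{enumerate}
\item[(F1)] \emph{Pfaffian families.} Analytic functions $\chi_1,\ldots,\chi_q$ on $\R^p$ form a Pfaffian chain of length $q$ and degree $\gamma$ if each first partial derivative of $\chi_j$ is a polynomial of degree at most $\gamma$ in $\theta,\chi_1,\ldots,\chi_j$. Suppose that, for each input $v$, the function $\theta\mapsto g_\theta(v)$ belongs to such a chain. Then the sets $\{(v,y):g_\theta(v)\ge y\}$, $\theta\in\R^p$, have VC dimension at most an absolute constant times $p^2q^2+pq\log(\gamma+1)$. This is the bound of \citet{karpinski1997}, in the form given by \citet[Theorem~4.2]{balcan2025}.

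\item[(F2)] \emph{VC bounds} \citep[see][]{devroye2001}. A class of VC dimension $V$ picks out at most $(M+1)^V$ subsets of any $M$ points. If a countable class picks out at most $S$ subsets of any $M$ points, then the empirical measure $\Pp_M$ of $M$ independent draws from $\Pp$ satisfies $\E\sup_A|\Pp_M(A)-\Pp(A)|\le2\sqrt{2\log(2S)/M}$.

\item[(F3)] \emph{Bounded differences} \citep{mcdiarmid1989}. Suppose that a function of $M$ independent variables changes by at most $B/M$ when one variable is changed. With probability at least $1-\delta$, it exceeds its mean by at most $B\sqrt{\log(1/\delta)/(2M)}$.
\end{enumerate}

\begin{lemma}\label{lem:uniform}
Let $d_k\ge d$ and $\Lambda=L^2\Df^2(n+1)^2(\Wf+d_k)^4$. There is $C_4\ge1$, depending only on $B_Y$, such that with probability at least $1-\delta$,
\[
 \Gamma:=\sup_{f\in\Ff}|\widehat\Risk(f)-\E\ell_f(T)|
 \le C_4\left\{\Lambda\sqrt{\frac{\log(2M)}M}+\sqrt{\frac{\log(2/\delta)}M}\right\}.
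\]
\end{lemma}

\begin{proof}
In this proof $C$ is absolute. The number of parameters is $p\le CL\Df(\Wf+d_k)^2$. For a fixed input, each of $g_\theta$ and $-g_\theta$ is computed from $\theta$ and constants in $q\le CL\Df(n+1)^2(\Wf+d_k)^2$ scalar steps. Each step is a sum, a product, the reciprocal of an everywhere positive softmax denominator, or an evaluation of $\exp$, $\phi=\Phi'$, or $\Phi$. Here we evaluate $\phi(a)$ just before each $\Phi(a)$. Consider the differentiation rules
\begin{gather*}
 \partial(a+a')=\partial a+\partial a',\qquad
 \partial(aa')=a\,\partial a'+a'\,\partial a,\qquad
 \partial(1/a)=-(1/a)^2\,\partial a,\\
 \partial e^a=e^a\,\partial a,\qquad
 \partial\phi(a)=-a\phi(a)\,\partial a,\qquad
 \partial\Phi(a)=\phi(a)\,\partial a .
\end{gather*}
By induction, the partial derivatives of the $j$th intermediate result are polynomials of degree at most $2j$ in $\theta$ and the first $j$ results. The results therefore form a Pfaffian chain of length $q$ and degree $2q$. So (F1) applies to both $g_\theta$ and $-g_\theta$, with a VC bound $V\le Cp^2q^2\le C\Lambda^2$.

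Next we reduce to one query per task. Independently for each $T_t$, select a query $(X,Y)$ with probability proportional to its weight, and draw an independent $U$ uniformly from $[0,B]$. With $\Dd_n$ the context of $T_t$, set $Z_t=(\Dd_n,X,Y,U)$. The $Z_t$ are independent and identically distributed, and
\begin{equation}\label{eq:resample}
 \ell_f(T_t)=B\,\Pp(Z_t\in A_f\mid T_t),\qquad
 A_f=\bigl\{(\Dd_n,x,y,u):\{f(\Dd_n,x)-y\}^2\ge u\bigr\}.
\end{equation}
Membership in $A_{f_\theta}$ means that $f_\theta\ge y+\sqrt u$ or $-f_\theta\ge-y+\sqrt u$. At a given point, each of these conditions either does not depend on $\theta$ or is unchanged when $f_\theta$ is replaced by $g_\theta$. Hence the sets $A_f$ pick out at most $(M+1)^{2V}$ subsets of any $M$ points.

By continuity, the supremum defining $\Gamma$ may be restricted to rational $\theta$. Then \eqref{eq:resample}, Jensen's inequality, and (F2) give
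\[
 \E\Gamma\le B\,\E\sup_f|\Pp_M(A_f)-\Pp(A_f)|\le CB\Lambda\sqrt{\log(2M)/M},
\]
where $\Pp_M$ is the empirical measure of the $Z_t$. Changing one task changes $\Gamma$ by at most $B/M$, so (F3) completes the proof.
\end{proof}

\section{Proofs of the main results}
\label{s:main}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with part (b). Let $\epsilon$ be the sum of the bounds in Lemmas~\ref{lem:query} and~\ref{lem:uniform}. With probability at least $1-\delta$, we have $|\widehat\Risk(f)-\Risk_n^{\mathrm{train}}(f)|\le\epsilon$ for all $f\in\Ff$. On this event, for every $f\in\Ff$,
\[
 \Risk_n^{\mathrm{train}}(\widehat f_M)\le\widehat\Risk(f)+\Eopt+\epsilon\le\Risk_n^{\mathrm{train}}(f)+\Eopt+2\epsilon .
\]
Subtract $\Risk_*^{\mathrm{train}}$, take the infimum over $f$, and apply Lemmas~\ref{lem:network} and~\ref{lem:risk}. This gives
\[
 \Ex(\widehat f_M)\le Cn^{-2s/(2s+d)}+2\epsilon+\Eopt .
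\]
The integrand in \eqref{eq:excess} is nonnegative, so Assumption~5 yields $\Risk_n^{\mathrm{eval}}(\widehat f_M)-\Risk_*^{\mathrm{eval}}\le\kappa\Ex(\widehat f_M)$. This proves (b) with $C_s=\max\{C,L_0,4eB_Y^2\}$.

For $L\ge L_0$, part (a) follows from (b). For $L<L_0$, the excess risk is at most $4B_Y^2\le C_se^{-1}\le\kappa C_se^{-L/C_s}$, and the other terms of \eqref{eq:main} are nonnegative. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

For the fixed architecture, $\Lambda\le C(n+1)^2$. The conditions on $m$ and $M$ then make $\epsilon=O(n^{-2s/(2s+d)})$ for each fixed $\delta$. The claim follows from Theorem~\ref{thm:main}(b). \qed

\subsection{Other architectural conventions}
\label{s:variants}

The construction in Lemma~\ref{lem:network} already uses one embedding for all tokens, with query response zero, and it reads out a single coordinate. An output projection in the attention layer can be set to the identity. An FFN prediction head can copy the output coordinate by the first formula in \eqref{eq:gelu}. If the FFN sublayers have no residual connection, the same formula copies the coordinates in use with at most $2C_1r_s^d$ further neurons per hidden layer. Part (a) then holds with $C_3=2C_1+4$, and part (b) with $\Wf\ge2C_1r_s^d+4$. In each case the bounds on $p$ and $q$ in Lemma~\ref{lem:uniform} change only by absolute factors.

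\begin{thebibliography}{99}

\bibitem[Aky\"urek et~al.(2023)]{akyurek2023}
Aky\"urek, E., Schuurmans, D., Andreas, J., Ma, T., and Zhou, D. (2023).
What learning algorithm is in-context learning? Investigations with linear models.
In \emph{International Conference on Learning Representations}.

\bibitem[Anato et~al.(2026)]{anato2026}
Anato, T., Sakai, M., and Imaizumi, M. (2026).
Softmax Transformers adaptively learn heterogeneous functions in in-context nonparametric regression.
arXiv:2612.17155.

\bibitem[Balcan et~al.(2025)]{balcan2025}
Balcan, M.-F., Nguyen, A.~T., and Sharma, D. (2025).
Algorithm configuration for structured Pfaffian settings.
\emph{Transactions on Machine Learning Research}. arXiv:2409.04367.

\bibitem[Barcel\'o et~al.(2024)]{barcelo2024}
Barcel\'o, P., Kozachinskiy, A., Lin, A.~W., and Podolskii, V. (2024).
Logical languages accepted by transformer encoders with hard attention.
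In \emph{International Conference on Learning Representations}.

\bibitem[Ching et~al.(2026)]{ching2026}
Ching, M., Popescu, I., Smith, N., Ma, T., Underwood, W.~G., and Samworth, R.~J. (2026).
Efficient and minimax optimal in-context nonparametric regression with transformers.
In \emph{International Conference on Machine Learning}. arXiv:2601.15014.

\bibitem[Devroye and Lugosi(2001)]{devroye2001}
Devroye, L. and Lugosi, G. (2001).
\emph{Combinatorial Methods in Density Estimation}. Springer.

\bibitem[Dooley et~al.(2026)]{dooley2026}
Dooley, G., Yang, A., Zhu, Y.~J., Chiang, D., Cholak, P., and Pillay, A. (2026).
VC dimension and expressivity of real-valued transformers.
arXiv:2609.31999.

\bibitem[Hsu et~al.(2026)]{hsu2026}
Hsu, A., Shen, Z., Liao, W., and Lai, R. (2026).
Understanding in-context learning for nonlinear regression with transformers: Attention as featurizer.
arXiv:2605.05176.

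\bibitem[Karpinski and Macintyre(1997)]{karpinski1997}
Karpinski, M. and Macintyre, A. (1997).
Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks.
\emph{Journal of Computer and System Sciences}, 54:169--176.

\bibitem[Kidger and Lyons(2020)]{kidger2020}
Kidger, P. and Lyons, T. (2020).
Universal approximation with deep narrow networks.
In \emph{Conference on Learning Theory}.

\bibitem[Kim et~al.(2024)]{kim2024}
Kim, J., Nakamaki, T., and Suzuki, T. (2024).
Transformers are minimax optimal nonparametric in-context learners.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Lin et~al.(2017)]{lin2017}
Lin, H.~W., Tegmark, M., and Rolnick, D. (2017).
Why does deep and cheap learning work so well?
\emph{Journal of Statistical Physics}, 168:1223--1247.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989).
On the method of bounded differences.
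In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Merrill and Sabharwal(2025)]{merrill2025}
Merrill, W. and Sabharwal, A. (2025).
A little depth goes a long way: The expressive power of log-depth transformers.
arXiv:2503.03961.

\bibitem[Seo and Kim(2026)]{seo2026}
Seo, J. and Kim, J. (2026).
Nonparametric in-context learning under growing geometric complexity: Minimax optimality and local geometry-adaptivity of transformers.
arXiv:2609.31458.

\bibitem[Shen et~al.(2025)]{shen2025}
Shen, Z., Hsu, A., Lai, R., and Liao, W. (2025).
Understanding in-context learning on structured manifolds: Bridging attention to kernel methods.
arXiv preprint.

\bibitem[Stone(1982)]{stone1982}
Stone, C.~J. (1982).
Optimal global rates of convergence for nonparametric regression.
\emph{The Annals of Statistics}, 10:1040--1053.

\bibitem[Xia et~al.(2026)]{xia2026}
Xia, J., He, Y., Kong, D., and Lin, Z. (2026).
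Tabular foundation models for weighted regression and classification.
arXiv:2611.29789.

\end{thebibliography}

\end{document}
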